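# The minimax theorem of Borenshtein and Shul'man with several parameters: Morse indices and prescribed weights

Claude

*Autonomous unpublished manuscript*

Let $f$ be a real function on a product $X\times Y$ of non-empty sets. Minimax theory looks for hypotheses under which
$$\sup_{\lambda\in Y}\inf_{x\in X}f(x,\lambda)=\inf_{x\in X}\sup_{\lambda\in Y}f(x,\lambda).\tag{1}$$
When (1) fails, we call the open interval between its two sides the *gap*. The following result asks for no convexity in $x$. It is due to Borenshtein and Shul'man [6] for continuous $f$, and to Saint Raymond [17] as stated.

**THEOREM A.** *Suppose that $X$ is a compact metric space, $Y$ is a real interval, and $f$ is lower semicontinuous in $x$ and concave and continuous in $\lambda$. If all local minima of all the functions $f(\cdot,\lambda)$ are global, then (1) holds.*

Ricceri weakened both the concavity and the compactness. We quote his theorem for a single topology.

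**THEOREM B** ([15], Theorem 1). *Suppose that $X$ is a topological space, $Y$ is a real interval, and $f$ is lower semicontinuous in $x$ and quasi-concave and continuous in $\lambda$. Suppose that $\{x:f(x,\lambda_0)\le\rho\}$ is sequentially compact for some $\lambda_0$ and some $\rho>\sup_Y\inf_Xf$. If all local minima of all the functions $f(\cdot,\lambda)$ are global, then (1) holds.*

His argument shows that, without the last hypothesis, every number in the gap below $\rho$ is the value of a local minimum of some $f(\cdot,\lambda)$.

Both theorems are confined to one parameter. Indeed, for $n\ge2$, take
$$X=S^{n-1},\qquad Y=\{\lambda\in\mathbf R^n:|\lambda|\le1\},\qquad f(x,\lambda)=\langle\lambda,x\rangle.\tag{2}$$
All local minima are global, yet the gap is $]0,1[$. For several parameters, (1) is known under hypotheses of a different kind, such as uniqueness of the global minimum [16] or, for Lagrangians, a continuous selection of global minima [8]. One can also average $m$ copies of the problem. The Shapley–Folkman lemma then gives a gap which tends to zero as $m\to\infty$ ([3]; see also [9]), but which need not vanish for any $m$.

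We determine here what becomes of Theorem A with $n$ parameters. On a closed manifold, for $f$ of class $C^2$ in $x$ and concave in $\lambda$, the answer is the following. Suppose that all critical points other than global minima have Morse index at least $k$. If $k\ge n$, then (1) holds. In general, the gap is exactly zero for every average of copies whose weights do not exceed $1/\lceil n/k\rceil$, and this bound is optimal.

The general statement needs no smoothness. Let $H^q$ denote Čech cohomology with coefficients in a fixed field. For a real function $\varphi$ on a Hausdorff space, write $\varphi^t=\{\varphi\le t\}$. Given an integer $k\ge1$, we call $\varphi$ *$k$-unimodal* if all the sets $\varphi^t$ are compact and
$$H^q(\varphi^t,\varphi^s)=0\qquad\text{whenever } q<k\ \text{ and }\ \min\varphi\le s\le t .$$
By Proposition 1 below, the hypotheses of Theorem A give this property with $k=1$, and the index condition gives it for general $k$.

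**THEOREM 1.** *Let $X$ be a Hausdorff space, $Y\subseteq\mathbf R^n$ a convex set, and $f:X\times Y\to\mathbf R$ a function such that:*

*$(a_1)$ $f(x,\cdot)$ is concave for each $x\in X$;*

*$(a_2)$ $f(\cdot,\lambda)$ is $k$-unimodal for each $\lambda\in Y$.*

*Let $w_1,\dots,w_m$ be any positive numbers satisfying*
$$\sum_{i=1}^mw_i=1,\qquad \max_iw_i\le\frac1{\lceil n/k\rceil}.\tag{3}$$
*Then*
$$\sup_{\lambda\in Y}\inf_{x\in X}f(x,\lambda)=\min_{x_1,\dots,x_m\in X}\ \sup_{\lambda\in Y}\ \sum_{i=1}^mw_if(x_i,\lambda).\tag{4}$$
*In particular, (1) holds when $n\le k$.*

Theorem A follows from the case $n=k=m=1$. Theorem B does not follow, since we assume concavity and compactness of all sublevel sets. The weights in (4) are prescribed in advance and do not depend on $f$. Proposition 5 shows that the bound in (3) cannot be raised for any $n>k$.

The proof rests on two further results. Theorem 2 and its corollary give an $n$-parameter form of Ricceri's statement about the levels in the gap, for compact $X$ and continuous quasi-concave $f$. Theorem 3 extends Dobbins' theorem on barycenters [10] from equal weights to all weights satisfying (3); to our knowledge, this is new even for polytopes.

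We use three standard facts on compact Hausdorff spaces [7].

- Čech cohomology takes decreasing intersections of compact pairs to direct limits.
- A continuous surjection with acyclic fibres induces an isomorphism in cohomology (Vietoris–Begle).
- A continuous map $E\to B$ has a Leray spectral sequence $H^p(B;\mathcal R^q)\Rightarrow H^{p+q}(E)$, where the stalks of $\mathcal R^q$ are the groups $H^q$ of the fibres.

The *index* of a critical point, degenerate or not, is the number of negative eigenvalues of the Hessian.

**PROPOSITION 1.** *(i) A function on a Hausdorff space which has compact sublevel sets, and whose local minima are global, is $1$-unimodal.*

*(ii) Let $\varphi$ be a $C^2$ function on a closed manifold, and let $s\le t<b$. If every critical point with value in $]s,b[$ has index at least $k$, then $H^q(\varphi^t,\varphi^s)=0$ for $q<k$. In particular, $\varphi$ is $k$-unimodal if all its critical points of index less than $k$ are global minima.*

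PROOF. (i) Suppose that $H^0(\varphi^t,\varphi^s)\ne0$ with $s\ge\min\varphi$. Then some non-empty relatively open and closed set $C\subseteq\varphi^t$ misses $\varphi^s$. A minimum of $\varphi$ on $C$ is also a minimum on the open set $X\setminus(\varphi^t\setminus C)$. It is therefore a local minimum which is not global.

(ii) Choose $\varepsilon_j>0$ with $3\varepsilon_1<b-t$ and $3\varepsilon_{j+1}\le\varepsilon_j$. Take a smooth Morse function $\psi_j$ with $|\psi_j-\varphi|<\varepsilon_j$, having $s+2\varepsilon_j$ and $t+2\varepsilon_j$ as regular values. If it is close enough to $\varphi$ in $C^2$, its critical points in the compact set $\{s+\varepsilon_j\le\varphi\le t+3\varepsilon_j\}$ have index at least $k$. By Morse theory, the pair $(\psi_j^{t+2\varepsilon_j},\psi_j^{s+2\varepsilon_j})$ then has no cohomology in degrees below $k$. These pairs decrease to $(\varphi^t,\varphi^s)$. △

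**THEOREM 2.** *Let $X$ be a compact Hausdorff space, $Y\subseteq\mathbf R^n$ a convex set, and $f:X\times Y\to\mathbf R$ a continuous function, quasi-concave in $\lambda$. Put $F_t(\lambda)=\{x:f(x,\lambda)\le t\}$. Then, for every non-empty interval $]a,b[$ contained in the gap, there are $\lambda\in Y$, $q<n$ and $a<s<t<b$ such that*
$$H^q(F_t(\lambda),F_s(\lambda))\ne0 .$$

PROOF. Passing to the affine hull of $Y$, which is not a point, we may assume that $Y$ has interior points. Suppose that the conclusion fails. Then, for $a<s<t<b$, the restriction
$$H^q(F_t(\lambda))\to H^q(F_s(\lambda))\tag{5}$$
is injective for $q\le n-1$ and bijective for $q\le n-2$.

Fix $r\in\,]a,b[$. Finitely many open sets $\{x:f(x,\lambda_j)>r\}$, with $\lambda_j\in\operatorname{int}Y$, cover $X$. A partition of unity and quasi-concavity give a continuous map $\sigma:X\to\operatorname{conv}\{\lambda_j\}$ with $f(x,\sigma(x))>r$ for all $x$. Choose a compact convex set $B\subseteq Y$ with $\sigma(X)\subseteq\operatorname{int}B$, and put
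$$E=\{(x,\lambda)\in X\times B:f(x,\lambda)\le r\}.$$
The projection $\pi:E\to B$ is onto, and $u(x,\lambda)=\lambda-\sigma(x)$ never vanishes on $E$. Let $\mathcal R^q$ be the Leray sheaves of $\pi$.

Take $\delta>0$ with $r\pm2\delta\in\,]a,b[$. For $\lambda$ in a neighbourhood $V$ of a given point $\lambda_0\in B$, we have
$$F_{r-2\delta}(\lambda)\subseteq F_{r-\delta}(\lambda_0)\subseteq F_r(\lambda)\subseteq F_{r+\delta}(\lambda_0).$$
The middle inclusion induces a morphism from $\mathcal R^q|_V$ to the constant sheaf with stalk $H^q(F_{r-\delta}(\lambda_0))$. By (5) for the first and third sets, this morphism is injective when $q\le n-1$. By (5) for the second and fourth sets, it is surjective when $q\le n-2$. As $B$ is convex, we conclude:

(A) $\mathcal R^q$ is constant for $q\le n-2$;

(B) a section of $\mathcal R^{n-1}$ over $B$ which vanishes at one point vanishes everywhere.

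If $n=1$, the indicator function of $\{u>0\}$ defines a section of $\mathcal R^0$ which equals $0$ at the left end of $B$ and $1$ at the right end. This contradicts (B).

Let $n\ge2$. By (A), $H^p(B;\mathcal R^q)=0$ for $p>0$ and $q\le n-2$. Hence
$$H^q(E)\to H^0(B;\mathcal R^q)\tag{6}$$
is bijective for $q\le n-2$ and injective for $q=n-1$. Let $\alpha\in H^{n-1}(E)$ be the pull-back under $u$ of a generator of $H^{n-1}(\mathbf R^n\setminus\{0\})$. Put $\Sigma=\partial B$ and $E'=\pi^{-1}(\Sigma)$. On $E'$, the map $u$ is linearly homotopic in $\mathbf R^n\setminus\{0\}$ to $\lambda-\lambda_1$. Thus $\alpha|_{E'}=\pi^*\omega$ for a generator $\omega$ of $H^{n-1}(\Sigma)$. In particular, $\alpha$ vanishes on each fibre over $\Sigma$. By (B) and (6), $\alpha=0$, and so $\pi^*\omega=0$.

On the other hand, $\pi^*$ is the composition
$$H^{n-1}(\Sigma)\to H^{n-1}(\Sigma;\mathcal R^0)\to H^{n-1}(E').$$
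The first map is injective, because the coefficient field is a direct summand of the constant sheaf $\mathcal R^0$. The kernel of the second comes from differentials issuing from the terms $H^p(\Sigma;\mathcal R^q)$ with $p+q=n-2$ and $q\ge1$. For $p>0$, these terms vanish by (A). For $p=0$, every section of $\mathcal R^{n-2}$ over $\Sigma$ extends to $B$ and comes from $H^{n-2}(E)$ by (6), so its differentials vanish. Hence $\pi^*$ is injective, a contradiction. △

**COROLLARY 1.** *In Theorem 2, let $X$ be a closed manifold, let $Y$ be compact, and let the first and second derivatives of $f$ in $x$ exist and be continuous on $X\times Y$. Then every number in the gap is the value of some $f(\cdot,\lambda)$ at a critical point of index at most $n-1$.*

PROOF. By Theorem 2 and Proposition 1(ii), such values are dense in the gap. They form a closed set, by compactness and the lower semicontinuity of the index. △

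REMARK 1. Example (2) shows that $n-1$ cannot be lowered. Corollary 1 also implies, under its hypotheses, that the gap has length at most $\varepsilon$ if every critical point of index less than $n$ has a value within $\varepsilon$ of the minimum.

We next reduce concave families to linear ones. For a concave function $v$, we denote by $\partial v(\lambda)$ its superdifferential at $\lambda$.

**PROPOSITION 2.** *Assume $(a_1)$ and $(a_2)$, with $Y$ open. Put $v(\lambda)=\min_Xf(\cdot,\lambda)$, fix $\lambda_0\in Y$, and set*
$$\Gamma=\{(x,\xi)\in X\times\mathbf R^n:\ f(x,\lambda)\le v(\lambda_0)+\langle\xi,\lambda-\lambda_0\rangle\ \text{ for all }\lambda\in Y\},\qquad \Phi(x,\xi)=\xi.$$
*Then $\Gamma$ is compact, $\operatorname{conv}\Phi(\Gamma)=\partial v(\lambda_0)$, and $\langle h,\Phi\rangle$ is $k$-unimodal on $\Gamma$ for every $h\in\mathbf R^n$.*

PROOF. We may suppose $\lambda_0=0$ and $v(0)=0$. Let $T$ be the set of global minima of $f(\cdot,0)$. Then $\Gamma$ is a closed subset of the compact set $T\times\partial v(0)$. Its fibre over $x\in T$ is the superdifferential of $f(x,\cdot)$ at $0$.

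Fix $h$. Let $\Gamma^t=\{\langle h,\Phi\rangle\le t\}$, and let $T^t$ be its projection to $X$. Since $f(x,0)\ge0$, concavity shows that $f(x,\varepsilon h)/\varepsilon$ does not decrease as $\varepsilon\downarrow0$. Its limit is $+\infty$ if $x\notin T$. If $x\in T$, the limit is the minimum of $\langle h,\xi\rangle$ on the fibre over $x$. Consequently the compact sets
$$G^t_\varepsilon=\{x:f(x,\varepsilon h)\le\varepsilon t\}$$
decrease to $T^t$ as $\varepsilon\downarrow0$.

If $s\le t$ and $\Gamma^s\neq\emptyset$, all the sets $G^s_\varepsilon$ are non-empty. So $(a_2)$ gives $H^q(T^t,T^s)=0$ for $q<k$. The surjections $\Gamma^t\to T^t$ and $\Gamma^s\to T^s$ have convex fibres. By the Vietoris–Begle theorem and the five lemma, $H^q(\Gamma^t,\Gamma^s)=0$ for $q<k$.

Finally, take $t=\min_{\partial v(0)}\langle h,\cdot\rangle$. Since $v(\varepsilon h)\le\varepsilon t$, all the sets $G_\varepsilon^t$ are non-empty, and hence so is $\Gamma^t$. Thus every linear function has the same minimum on $\Phi(\Gamma)$ as on $\partial v(0)$. △

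The *$k$-skeleton* $K^{(k)}$ of a compact convex set $K\subseteq\mathbf R^n$ is the union of its faces, exposed or not, of dimension at most $k$. The induction in the next proof follows Kuiper's use of top-sets for tight maps [13].

**PROPOSITION 3.** *Let $\Gamma$ be a non-empty compact Hausdorff space and $\Phi:\Gamma\to\mathbf R^n$ a continuous map such that $\langle h,\Phi\rangle$ is $k$-unimodal for every $h$. Then $\Phi(\Gamma)$ contains the $k$-skeleton of $K=\operatorname{conv}\Phi(\Gamma)$.*

PROOF. We use induction on $\dim K$, the case of a point being trivial. Let $F$ be a face with $\dim F\le k$.

If $F\ne K$, then $F$ is a face of a proper face $K'$ consisting of the minima on $K$ of some linear function $\langle h_0,\cdot\rangle$. Apply Proposition 2 to $f(z,\lambda)=\langle\lambda,\Phi(z)\rangle$ at $\lambda_0=h_0$. It shows that the restriction of $\Phi$ to $\Phi^{-1}(K')$ satisfies our hypothesis, and that its image has convex hull $K'$. By induction, $F\subseteq\Phi(\Gamma)$.

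If $F=K$, suppose that $p\in K\setminus\Phi(\Gamma)$. Consider $f(z,\lambda)=\langle\lambda,\Phi(z)-p\rangle$, with $\lambda$ in the unit ball of the linear space parallel to $K$. The gap is $]0,\operatorname{dist}(p,\Phi(\Gamma))[$, and there are at most $k$ parameters. Theorem 2 then contradicts $k$-unimodality. △

We turn to convex geometry. For $y\in K$, let $d_K(y)$ be the dimension of the smallest face containing $y$. A face containing an interior point of a segment in $K$ contains the whole segment. Hence
$$K\setminus K^{(k)}=\{d_K\ge k+1\}\quad\text{is convex.}\tag{7}$$
The dimension estimate in the following proof goes back to Anderson and Klee [2].

**PROPOSITION 4.** *Let $C\subseteq Q\subseteq\mathbf R^N$ be compact convex sets, with $Q\neq\emptyset$, and suppose that $d_Q\ge j\ge1$ on $C$. Then $Q\setminus C$ is non-empty and $(j-2)$-connected.*

PROOF. We may assume $C\neq\emptyset$. Let $P_Q$ and $P_C$ be the metric projections, and consider the open set
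$$\Omega=\{h\in\mathbf R^N:\max_Q\langle h,\cdot\rangle>\max_C\langle h,\cdot\rangle\}.$$
If $h\notin\Omega$, the face $F$ of $Q$ on which $\langle h,\cdot\rangle$ is maximal meets $C$, so $\dim F\ge j$. Therefore $h+F$ meets one of the countably many affine subspaces $L$ obtained by giving rational values to $j$ coordinates. On $h+F$, the Lipschitz map $\mathrm{id}-P_Q$ is equal to $h$. Thus $\mathbf R^N\setminus\Omega$ is covered by the sets $(\mathrm{id}-P_Q)(L)$, where $\dim L=N-j$.

Now let $g$ be a Lipschitz map of a ball of dimension at most $j-1$ into $\mathbf R^N$. The vectors $c$ for which $g+c$ takes a value outside $\Omega$ lie in countably many Lipschitz images of subsets of $\mathbf R^{N-1}$, and so form a null set. It follows, by approximation and a small translation, that $\Omega$ is non-empty and $(j-2)$-connected.

For $h\in\Omega$, the set $\{z\in Q:\langle h,z\rangle>\max_C\langle h,\cdot\rangle\}$ is non-empty, convex and disjoint from $C$. A partition of unity gives a continuous selection $\tau:\Omega\to Q\setminus C$ of these sets. For $z\in Q\setminus C$, the vector $h(z)=z-P_C(z)$ belongs to $\Omega$, and both $z$ and $\tau(h(z))$ belong to the corresponding set. So $\tau\circ h$ is homotopic to the identity of $Q\setminus C$, and the conclusion follows. △

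**THEOREM 3.** *Let $K\subseteq\mathbf R^n$ be a non-empty compact convex set, $k\ge1$, and $S$ the closure of $K^{(k)}$. If positive numbers $w_1,\dots,w_m$ satisfy (3), then*
$$K=w_1S+\dots+w_mS .$$

For polytopes and equal weights this is the theorem of Dobbins [10] (see also [5]), and Step 2 below adapts his argument. The case of polygons is in [4]. Dobbins and Frick [11] studied unequal weights when there are exactly $n/k$ of them. Step 3 combines a homological KKM argument, in the spirit of [14], with an average over a chessboard complex; compare the degree computations in [18].

PROOF. *Step 1: preliminaries.* Fix any positive weights with sum $1$, and suppose that $p\in K\setminus\sum_iw_iS$. Put
$$Q=\Big\{z\in K^m:\sum_iw_iz_i=p\Big\}.$$
By compactness, there is $\delta>0$ with $\max_i\operatorname{dist}(z_i,S)\ge\delta$ on $Q$. Let $D$ be the convex hull of $\{y\in K:\operatorname{dist}(y,S)\ge\delta\}$. It is compact and, by (7), disjoint from $K^{(k)}$. Set
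$$U_i=\{z\in Q:z_i\notin D\},\qquad U_I=\bigcup_{i\in I}U_i,\qquad U=U_{\{1,\dots,m\}}.$$
The choice of $\delta$ gives
$$U_1\cap\dots\cap U_m=\emptyset.\tag{8}$$
Since $Q$ is cut out of $K^m$ by $n$ linear equations, $d_Q(z)\ge\sum_id_K(z_i)-n$. So $d_Q\ge|I|(k+1)-n$ on the compact convex set $Q\setminus U_I$. By Proposition 4,
$$U_I\ \text{ is }(|I|-2)\text{-connected whenever }|I|\,k\ge n.\tag{9}$$

*Step 2: $m$ equal weights, with $mk\ge n$.* The case $m=1$ is trivial. Let $m$ be prime and suppose that a point $p$ as in Step 1 exists. On $U$, the numbers $\operatorname{dist}(z_i,S)$ are not all equal, since one is less than $\delta$ and another is at least $\delta$. Subtracting their mean and normalizing gives a map from $U$ to the unit sphere $S^{m-2}$ of the hyperplane $\sum t_i=0$. This map commutes with cyclic permutations, which act freely on that sphere. By Dold's theorem [12], no $(m-2)$-connected space admits such an equivariant map. This contradicts (9).

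For $m=ab$ with $a,b>1$, we argue by induction on $m$, for all $n$ and $k$ at once. The case $a$, applied to each face of dimension at most $ak$, shows that the compact set $\frac1a(S+\dots+S)$, with $a$ summands, contains $K^{(ak)}$ and hence its closure. The case $b$, with $ak$ in place of $k$, then gives the assertion.

*Step 3: general weights.* Put $M=\lceil n/k\rceil$. We may suppose $M\ge2$, and (3) gives $m\ge M$. By Step 2, the points
$$p=\frac1M(y_1+\dots+y_M),\qquad y_1,\dots,y_M\in K^{(k)},$$
are dense in $K$. As $\sum_iw_iS$ is closed, it suffices to show that it contains each such point. Suppose that it misses $p$, and use the notation of Step 1.

Let $\mathcal L$ be the simplicial complex whose vertices are the pairs $(i,a)$, with $1\le i\le m$ and $1\le a\le M$, and whose simplices are the graphs of injections $\tau:I\to\{1,\dots,M\}$, with $\emptyset\ne I\subseteq\{1,\dots,m\}$. For each such $\tau$, define $z^\tau$ by
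$$z^\tau_i=y_{\tau(i)}\quad(i\in I),\qquad z^\tau_i=\frac{p-\sum_{l\in I}w_ly_{\tau(l)}}{1-\sum_{l\in I}w_l}\quad(i\notin I).$$
The last point is a convex combination of $y_1,\dots,y_M$, because $w_l\le1/M$. Hence $z^\tau\in Q$. This also holds if $I$ contains all indices, since then $m=M$ and all weights equal $1/M$.

Let $g:|\mathcal L|\to Q$ send the barycenter of each $\tau$ to $z^\tau$ and be affine on the simplices of the barycentric subdivision. If $\tau_0\subset\dots\subset\tau_j$ and $(i,a)\in\tau_0$, then all the points $z^{\tau_0},\dots,z^{\tau_j}$ have $i$-th component $y_a$, which is not in $D$. It follows that $g$ maps every simplex $\tau$ with domain $I$ into $U_I$.

Let $\Delta$ be the standard simplex with vertices $1,\dots,m$. We construct an augmentation-preserving chain map $\phi$ from the rational simplicial chains of $\Delta$ to the rational singular chains of $U$, such that $\phi(I)$ is supported in $U_I$ for each face $I$.

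For $|I|\le M$, let $\phi(I)$ be the average of the singular simplices $g|_\tau$ over all injections $\tau$ with domain $I$, with vertices ordered by $i$. Each injection defined on $I\setminus\{i\}$ has the same number of extensions to $I$. Therefore $\partial\phi(I)=\phi(\partial I)$.

For $|I|>M$, proceed by induction on $|I|$. The chain $\phi(\partial I)$ is a reduced cycle of dimension $|I|-2$ in $U_I$. By (9), it bounds a chain in $U_I$, which we take as $\phi(I)$.

Choose continuous functions $\beta_i\ge0$ on $U$, with sum $1$, such that $\{\beta_i>0\}=U_i$. By (8), $\beta=(\beta_1,\dots,\beta_m)$ maps $U$ into $\partial\Delta$. For a proper face $I$, it maps $U_I$ into
$$N_I=\Big\{t\in\partial\Delta:\sum_{i\in I}t_i>0\Big\}.$$
The set $N_I$ deformation retracts onto the face $I$, so it is acyclic. On the chains of $\partial\Delta$, both $\beta_\#\phi$ and the natural map into singular chains are carried by $I\mapsto N_I$. By the acyclic carrier theorem, they are chain homotopic. Thus $\beta_\#\phi(\partial\Delta)$ represents the non-zero fundamental class of $\partial\Delta$. But it is the boundary of $\beta_\#\phi(\Delta)$, a chain in $\partial\Delta$. This is a contradiction. △

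*Proof of Theorem 1.* A concave function has the same supremum on $Y$ as on its relative interior. The case where $Y$ is a point is trivial, and lowering $n$ preserves (3). So we may assume that $Y$ is open.

Put $v(\lambda)=\min_Xf(\cdot,\lambda)$ and $V=\sup_Yv$. For all $x_1,\dots,x_m$, the supremum on the right of (4) is at least $V$. We may therefore suppose $V<+\infty$, and must show that the sets
$$Z_\lambda=\Big\{(x_1,\dots,x_m)\in X^m:\sum_iw_if(x_i,\lambda)\le V\Big\},\qquad\lambda\in Y,$$
have a common point. They are compact, so it is enough to find a point common to those with $\lambda$ in a given polytope $P\subseteq Y$.

Let $\lambda_0$ maximize the continuous concave function $v$ on $P$. There is $p\in\partial v(\lambda_0)$ with $\langle p,\lambda-\lambda_0\rangle\le0$ for all $\lambda\in P$. Take $\Gamma$ and $\Phi$ as in Proposition 2. By Propositions 2 and 3, the compact set $\Phi(\Gamma)$ contains the closure of the $k$-skeleton of $\partial v(\lambda_0)$. By Theorem 3, there are $(x_i,\xi_i)\in\Gamma$ with $\sum_iw_i\xi_i=p$. Then, for all $\lambda\in P$,
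$$\sum_iw_if(x_i,\lambda)\le v(\lambda_0)+\langle p,\lambda-\lambda_0\rangle\le V .$$
This proves (4). If $n\le k$, the single weight $w_1=1$ satisfies (3), and (4) becomes (1). △

The linear case is an exact convexity theorem for finite sums.

**COROLLARY 2.** *Let $X$ be a closed manifold and $\Phi:X\to\mathbf R^n$ a $C^2$ map. Suppose that, for every $\lambda\in\mathbf R^n$, all critical points of $\langle\lambda,\Phi\rangle$ of index less than $k$ are global minima. Then $\sum_iw_i\Phi(X)=\operatorname{conv}\Phi(X)$ for all positive weights satisfying (3).*

PROOF. For $p\in\operatorname{conv}\Phi(X)$, apply Proposition 1(ii) and Theorem 1 to
$$f(x,\lambda)=\langle\lambda,\Phi(x)-p\rangle,\qquad|\lambda|\le1.\tag{10}$$
The left side of (4) is $0$, and the right side is the distance from $p$ to $\sum_iw_i\Phi(X)$. △

REMARK 2. Let $X$ be the unitary orbit of a Hermitian matrix, and let $\Phi(x)=(\operatorname{tr}A_1x,\dots,\operatorname{tr}A_nx)$ with $A_j$ Hermitian. A critical point of $\operatorname{tr}Ax$ commutes with $A$, so both can be taken diagonal. If it is not a global minimum, then $(a_i-a_j)(x_i-x_j)>0$ for some pair of diagonal entries, and this pair gives two negative directions of the Hessian. So Corollary 2 applies with $k=2$, for every $n$. For $n=2$ and $m=1$ it gives Westwick's extension [19] of the Toeplitz–Hausdorff theorem.

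It remains to show that (3) is sharp.

**PROPOSITION 5.** *Let $n>k\ge1$, $M=\lceil n/k\rceil$ and $1/M<b<1/(M-1)$. Put $w_1=\dots=w_{M-1}=b$ and $w_M=1-(M-1)b$. Then there is a smooth map $\Phi$ satisfying the hypothesis of Corollary 2 for which $\sum_iw_i\Phi(X)\ne\operatorname{conv}\Phi(X)$. Hence (4) fails with these weights for a function of the form (10).*

PROOF. Note that $0<w_M<b$, and put $\gamma=(b-w_M)/(2b)$. Fix $c_0$ with $k<c_0<n/(M-1)$. Choose a smooth function $\theta:[0,1]\to[0,1]$ such that
$$\theta''<0,\qquad\theta(0)=\theta(1)=0,\qquad\theta>\frac{(M-1)c_0}n\ \text{ on }[\gamma,1-\gamma].$$
Let $\xi:S^k\to[0,1]$ be the height function, rescaled to this range. By Sard's theorem, there is $c\in\,]k,c_0[$ for which
$$X=\Big\{(u,y)\in(S^k)^n\times\mathbf R^k:\ \sum_{j=1}^n\theta(\xi(u_j))+|y|^2=c\Big\}$$
is a regular level set, hence a closed manifold. Put $\Phi(u,y)=(\xi(u_1),\dots,\xi(u_n))$. Its image contains all vertices of $[0,1]^n$, so $\operatorname{conv}\Phi(X)=[0,1]^n$.

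A critical point of $\langle\lambda,\Phi\rangle$ on $X$ is, for some multiplier $\mu$, a critical point of
$$L=\sum_j\big(\lambda_j\xi(u_j)+\mu\,\theta(\xi(u_j))\big)+\mu|y|^2 .$$
Its Hessian is the restriction of that of $L$ to the tangent space of $X$. There are three cases.

- If $\mu=0$ and the point is not a global minimum, then some $u_j$ is a non-degenerate maximum of $\lambda_j\xi$. The $k$-dimensional tangent space of that sphere is tangent to $X$, and the Hessian is negative definite on it.
- If $\mu<0$, then $y=0$. The factor $\mathbf R^k$ is tangent to $X$, and the Hessian is negative definite on it.
- If $\mu>0$, then $y=0$. Since $c>k$, at least $k+1$ of the points $u_j$ are not poles. As $\theta''<0$, the Hessian of $L$ is negative definite on the span of their meridian directions. This span meets the tangent space of $X$ in dimension at least $k$.

So the hypothesis of Corollary 2 holds.

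Let $p\in[0,1]^n$ have all coordinates equal to $(b+w_M)/2$, and suppose that $p=\sum_iw_i\Phi(x_i)$. Then $\sum_{i<M}\Phi_j(x_i)\in[\gamma,1-\gamma]$ for each $j$. Being concave and zero at $0$, the function $\theta$ is subadditive. Therefore
$$(M-1)c\ \ge\ \sum_{i<M}\sum_j\theta(\Phi_j(x_i))\ \ge\ \sum_j\theta\Big(\sum_{i<M}\Phi_j(x_i)\Big)\ >\ (M-1)c_0,$$
which is impossible, since $c<c_0$. △
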